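# Characterization of the Sample–Precision Trade-off for Completability of Low Tensor-Train Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many entries are needed to complete a tensor of large order and low tensor-train (TT) rank when the entries are known to finite precision. With exact values, the benchmark is the dimension $D$ of the TT manifold. We consider real tensor trains of order $d\to\infty$, mode size $n$, bounded rank and Gaussian cores, observed with $b=O(\log d)$ significant bits. We prove that the threshold is asymptotic to
$$D+\frac{D-nd}{1+2b/\log_2 d},$$
which can be almost $2D$. Above it, random entries determine almost all of the tensor with a loss of only $O(\log\log d)$ bits. Below it, they do not even reveal the order of magnitude of a typical entry, and no other sampling pattern retains the precision of the data. We also find the exponential order of the number of essentially different completions. With about $D$ random entries it is $d^{(D-nd)/2+o(nd)}$. The results hold for every bounded rank vector if $n\ge d$, and for constant rank vectors if $n$ exceeds a fixed power of $\log d$.

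## I. Introduction

Work on low-rank tensor completion asks two kinds of questions. One is when a given algorithm succeeds. For the TT format [1], [2], the guarantees for Riemannian optimization in [3], [4] use on the order of $n^{d/2}$ entries. The other is when the samples determine the tensor at all. Ashraphijuo and Wang [5] raised this question for the TT rank. They studied the algebraic independence of the observed entries and stated conditions for finite and unique completability, including sample bounds of order $n^2\log n$ for bounded ranks and large $n$. For CP rank and fixed order, Hamaguchi and Tanigawa [6] found the threshold $(1+o(1))n\log n$. Rosana and Schmidt [7] computed the degree of TT varieties, which counts the complex solutions of generic linear measurements.

These algebraic results treat an entry as an exact real number. Then $D$ entries are necessary, and cross interpolation shows that $D$ suitable entries suffice [8]. One might expect this count to survive rounding. In compressed sensing, for example, the noiseless and noise-stable thresholds both equal the information dimension [9]. Work on quantized tensor entries, such as [10], gives error rates but does not decide this point for long trains.

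We show that the count does not survive, and we find what replaces it. Let $m^*$ denote the threshold displayed in the abstract. We address three problems.

**Problem (i):** For an arbitrary sampling pattern, how are the number of samples, their precision and the precision of the completion related?

Theorem 1 gives one inequality valid for all patterns. It shows that $(1-o(1))m^*$ entries are needed to retain the precision of the data. For constant rank $r$, every pattern with $(1+o(1))D$ entries amplifies relative errors by at least $d^{(1-1/r^2)/2-o(1)}$, even if it is uniquely completable.

**Problem (ii):** How many essentially different completions do $m\le m^*$ random entries leave, and do these completions resemble each other?

Theorem 2 shows that the number is $(2^b\sqrt d)^{m^*-m+o(nd)}$. Theorem 3 shows that, a constant factor below $m^*$, a typical entry cannot be predicted within a factor $\exp(d^{1/2-\nu})$ for any fixed $\nu>0$. A factor $\exp(O(\sqrt d))$ is available with no data.

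**Problem (iii):** How many random entries determine the tensor to nearly the precision of the data?

Theorem 4 shows that $(1+\nu)m^*$ suffice, even with adversarial relative errors. Thus the transition is all-or-nothing, and random patterns are asymptotically optimal. For constant rank $r$ and $\log\log d\ll b\ll\log d$, it occurs at $(2r^2-1)nd$ entries, whereas $D\sim r^2nd$.

The main step bounds the measure of the tensor trains that agree with a given one on a possibly very small fraction of the entries. Several tools are borrowed. The Fourier argument follows Esseen [11] and Halász [12], and the treatment of Gaussian matrix products follows Newman [13]. Theorem 3 uses the entropy method by which Niles-Weed and Zadik [14] deduce "nothing" from "all". Their theorem does not apply directly, since it assumes a finite prior and an agreement probability determined by a single inner product.

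Section II fixes the model. Sections III, IV and V treat Problems (i), (ii) and (iii). Section VI evaluates the threshold, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

Let $r_0=r_d=1$ and $1\le r_i\le R$. A *decomposition* $\theta$ is a family of matrices $A_{i,a}\in\mathbb R^{r_{i-1}\times r_i}$, with $i\in[d]$ and $a\in[n]$, called *slices*. It defines the tensor
$$\mathcal U_\theta(x)=A_{1,x_1}A_{2,x_2}\cdots A_{d,x_d},\qquad x\in[n]^d .$$
Put $p_i=r_{i-1}r_i$ and $P=n\sum_ip_i$. The TT manifold has dimension $D=P-\sum_{i=1}^{d-1}r_i^2$ [2], so $D=P-O(d)$. Let $\gamma$ be the standard Gaussian measure on the space $\mathbb R^P$ of decompositions. The unknown tensor is $\mathcal U=\mathcal U_\theta$ with $\theta\sim\gamma$.

The norm $\|\cdot\|$ is Euclidean or Frobenius. The position $x_{i\to a}$ is $x$ with its $i$-th coordinate replaced by $a$. Logarithms are natural, and
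$$\lambda=\log d,\qquad w=\lceil\lambda^2\rceil,\qquad \Gamma=nd\log\lambda .$$

Write $y\approx_\varepsilon y'$ if $yy'>0$ and $|\log(y/y')|\le\varepsilon$. *Rounding to $b$ bits* means truncation to the numbers $\pm(1+k2^{-b})2^e$, with integers $0\le k<2^b$ and $e\in\mathbb Z$. In that setting $\varepsilon=2^{-b}$. The logarithms of consecutive positive rounded values differ by between $\varepsilon/2$ and $\varepsilon$.

*Assumption 1 (in force throughout):* $R$ and $B$ are fixed, $d\to\infty$, and the precision parameters $\varepsilon,\varepsilon'$ lie in $[d^{-B},1]$. Moreover, either

- (a) $n\ge d$, or
- (b) $r_1=\dots=r_{d-1}$ and $n\ge\lambda^{C_0}$, where $C_0=C_0(R)$ is chosen in Lemma 4.

Constants depend only on $R$ and $B$ unless stated otherwise, and $d$ is large. We write $f\lesssim g$ if $f\le\lambda^Cg$ for a constant $C$. "With high probability" (w.h.p.) means with probability tending to one. Define
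$$h=h(\varepsilon)=\log\frac{\sqrt d}{\varepsilon},\qquad H=H(\varepsilon)=Ph+\frac{P-nd}{2}\lambda,\qquad m^*=\frac Hh. \tag{1}$$
Then $h=\Theta(\lambda)$ and $nd\le P\le m^*\le 2P$. Since $P/D\to1$, this $m^*$ is asymptotic to the expression in the abstract.

### B. Problem Statement and a Motivating Example

A tensor $\mathcal V$ is an *$(\varepsilon,\nu)$-approximation* of $\mathcal U$ if $\mathcal V(x)\approx_\varepsilon\mathcal U(x)$ for all but a fraction $\nu$ of the positions. Given $m$ imprecise entries, we seek a short list of tensors that contains such an approximation. The length of the list quantifies finite completability, and length one corresponds to unique completability.

Sampling patterns are independent of $\theta$. A *random pattern* consists of $m$ independent uniform positions.

Consider the rank vector $(2,1,2,1,\dots,2)$. Every slice is a vector in the plane, described by a length and an angle, and $P=2nd$. An entry is a product of $d$ lengths and $d/2$ cosines of angle differences.

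Changing every log-length by $\pm\delta$ at random moves $\log|\mathcal U(x)|$ by about $\delta\sqrt d$. Changing every angle by $\pm\delta$ moves it by $\delta$ times a sum of tangents of uniform angles. These tangents are Cauchy variables, so the change is about $\delta d$. Hence lengths must be found to accuracy $\varepsilon/\sqrt d$, but angles to accuracy $\varepsilon/d$.

The logarithm of an entry has spread $\sqrt d$, so one sample carries about $h$ units of information. This suggests
$$m\approx nd\,\frac{\log(\sqrt d/\varepsilon)+\log(d/\varepsilon)}{\log(\sqrt d/\varepsilon)},$$
which is (1). At low precision it is $3nd$, whereas $D\sim2nd$. The rest of the paper proves this prediction for general rank vectors.

## III. Deterministic Conditions for Completability at Finite Precision

Section III-A describes how an entry depends on the slices. Section III-B introduces positions at which a single slice can be tested. Section III-C uses them to bound the measure of the decompositions that resemble a given one.

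### A. Geometry of the TT Decomposition

We use three elementary facts.

- **Fact 1:** Right multiplication by a standard Gaussian matrix with $r$ columns multiplies the length of a fixed row vector by a $\chi_r$ variable. It multiplies the area of a fixed parallelogram by a product of independent $\chi_r$ and $\chi_{r-1}$ variables. Hence $\log|\mathcal U(x)|$ is a sum of $d$ independent terms. Its mean $\mu$ does not depend on $x$, and its variance is $\Theta(d)$.

- **Fact 2:** Let $Q$ be the distribution on rounded values proportional to $\exp(-|\log|y|-\mu|/\sqrt d)$. Its normalizing sum is $O(\sqrt d/\varepsilon)$. So a rounded entry $Y$ satisfies $\mathbb E\,(-\log Q(Y)-h)^+=O(1)$.

- **Fact 3:** In dimensions at most $R$, the least singular value of a standard Gaussian matrix is below $t$ with probability $O(t)$. For $\|X\|=1$ and independent uniform unit vectors $u,v$, we have $\Pr(|uXv|<t)=O(\sqrt t)$.

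The first lemma says that a long product forgets its starting direction.

**Lemma 1.** There is $c_0>0$ such that the following holds with $\zeta=e^{-c_0\lambda^2}$. Let $G_1,G_2,\dots$ be at most $d$ independent standard Gaussian matrices of compatible sizes at most $R$, and let $M_j=G_1\cdots G_j$. For fixed unit row vectors $u,v$, with probability at least $1-\zeta$,
$$\left|\log\frac{\|uM_j\|}{\|uM_{j-1}\|}-\log\frac{\|vM_j\|}{\|vM_{j-1}\|}\right|\le\zeta\qquad\text{for all }j>w .$$

*Proof.* Let $s_j$ be the sine of the angle between $uM_j$ and $vM_j$. It is zero if $s_0=0$ or if a dimension equal to one has occurred.

Otherwise, write the sine as an area divided by two lengths. By Fact 1, $\log(s_j/s_0)$ is a signed combination of three sums, each of $j$ independent terms with exponential tails. Its mean is at most $-cj$, because $\mathbb E\log\chi_{r-1}<\mathbb E\log\chi_r$. Bernstein's inequality gives $s_j\le e^{-cj/2}$ except with probability $3e^{-c'j}$.

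The two ratios in the statement differ by at most $2s_{j-1}\|G_j\|$. Except with probability $O(e^{-cw/8})$, both ratios exceed $e^{-cw/8}$ and $\|G_j\|\le e^{cw/8}$. A union bound over $j$ finishes the proof. ∎

Fix $x$, and abbreviate $A_i=A_{i,x_i}$ and $L_i=A_1\cdots A_i$, with $L_0=1$. Let $\hat u_i$ be the normalization of $e_1^\top A_{\max(1,i-w)}\cdots A_{i-1}$, and put
$$F_\theta(x)=\sum_{i=1}^d\log\|\hat u_iA_i\| .$$
The $i$-th term depends only on $x_{i-w},\dots,x_i$. Comparing it with $\log(\|L_i\|/\|L_{i-1}\|)$ by Lemma 1 gives
$$\Pr\big(|F_\theta(x)-\log|\mathcal U_\theta(x)||>d\zeta\big)\le d\zeta. \tag{2}$$

We measure the sensitivity of an entry by
$$K_\theta(x)=\sum_{i=1}^dK_i,\qquad K_i=\max_{i\le j\le d}\frac{\|L_{i-1}\|\,\|A_{i+1}\cdots A_j\|_{\rm op}}{\|L_j\|}.$$

**Lemma 2.** If the slices of $\theta'$ along $x$ are within $\delta$ of those of $\theta$, then
$$|\mathcal U_{\theta'}(x)/\mathcal U_\theta(x)-1|\le e^{\delta K_\theta(x)}-1 .$$
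For $\theta\sim\gamma$, we have $\mathbb E\min(K_\theta(x),d^2)=O(d\lambda^3)$ and $\Pr(K_\theta(x)>d^4)=O(\lambda^2/d^2)$.

*Proof.* Expand the perturbed product. Consider the term with perturbations in modes $i_1<\dots<i_k$, and set $i_{k+1}=d+1$. The block between $i_l$ and $i_{l+1}$ has operator norm at most $K_{i_l}\|L_{i_{l+1}-1}\|/\|L_{i_l-1}\|$. These bounds telescope, so the term is at most $|\mathcal U_\theta(x)|\prod_l\delta K_{i_l}$ in absolute value. Summing proves the first claim.

The ratio defining $K_i$ is $\|M\|_{\rm op}/\|gM\|$, where $M=A_{i+1}\cdots A_j$ and $g=L_i/\|L_{i-1}\|$. The vector $g$ is standard Gaussian and independent of $M$. Projecting it on the top singular direction shows that the ratio exceeds $t$ with probability at most $1/t$.

Apply Lemma 1 to $g/\|g\|$ and each coordinate vector. Except with probability $R\zeta$, all ratios with $j>i+w$ are at most $2\sqrt R$ times the ratio at $j=i+w$. Thus $\Pr(K_i>t)\le Cw/t+R\zeta$, and both estimates follow. ∎

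The next lemma supplies the near-cancellations that account for the second term of $H$.

**Lemma 3.** Let $A\in\mathbb R^{r\times r'}$, with $r,r'\le R$, have all its singular values in $[\sigma,1/\sigma]$, where $\sigma\le1/2$. Let $W\perp A$ with $\|W\|=1$, and let $u,v$ be independent uniform unit vectors. For $\kappa_1=\sigma^{C}$ with a suitable constant $C$, and all $0<\tau\le\kappa_1$,
$$\Pr\big(\tau\le|uAv|\le2\tau,\ |uWv|\ge\kappa_1\big)\ge\kappa_1\tau .$$

*Proof.* By transposition assume $r\le r'$. Since $W$ exists, $r'\ge2$. Write $A=ES$, where $E=[I_r\ 0]$ and $S$ is square with singular values in $[\sigma,1/\sigma]$. The matrix $WS^{-1}$ has distance at least $\sigma$ from $\mathbb RE$.

The linear map sending $X$ to the quadratic map $u\mapsto uE\wedge uX$ has kernel $\mathbb RE$. Hence $\max_u\|uA\wedge uW\|\ge c\sigma^3$. This function of $u$ is $(2/\sigma)$-Lipschitz, so it exceeds $c\sigma^3/2$ with probability at least $c'\sigma^{4R}$.

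For such $u$, we have $\sigma\le\|uA\|\le1/\sigma$, and the component of $uW$ orthogonal to $uA$ has length at least $c\sigma^4/2$. With probability at least $c''\sigma\tau$, the vector $v$ satisfies $\tau\le|uAv|\le2\tau$ and has a coordinate of modulus at least $1/2$ along that component. Then $|uWv|\ge c\sigma^4/4-2\tau/\sigma\ge\kappa_1$. ∎

### B. Test Positions

We test each slice against products formed from a small set of other slices. Fix words $z^{(1)},\dots,z^{(N)}\in[k]^d$ as follows.

- In case (a), $k=N=\lfloor d/\lambda^4\rfloor$ and $z^{(j)}=(j,\dots,j)$.
- In case (b), $k=\lceil\lambda^{C_0-5}\rceil$ and $N=d$. The words are chosen in Lemma 4.

In both cases $k\log n\le n/\lambda^3$.

An *anchor map* $\alpha$ consists of injections $\alpha_i:[k]\to[n]$. The slices $(i,\alpha_i(l))$ are its *anchors*. The *test positions* are $x^{(j)}=(\alpha_i(z^{(j)}_i))_{i\le d}$. For uniformly random $\alpha$, each test position is uniform on $[n]^d$. These positions are used only in the analysis and need not be sampled.

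Given $\theta$ and a mode $i$, let $u_j$ and $v_j$ be the normalized products of the slices along $x^{(j)}$ to the left and to the right of $i$. Put $T_j(X)=u_jXv_j$.

**Definition 1.** Let $\kappa=\lambda^{-C_1}$ and $\tau_0=\lambda^{C_2}/d$. A non-anchor slice $A=A_{i,a}$, with $p=p_i$, is *regular* if the following hold.

- (R1) $\kappa\le\|A\|\le\lambda$. For all $j$, we have $K_\theta\le d^4$ at $x^{(j)}$ and at $x^{(j)}_{i\to a}$. For $j<2p$, the values of $\log|\mathcal U_\theta|$ at these two positions differ by at most $\lambda$.
- (R2) For every $p$-element set $J\subseteq[2p-1]$ and every $X$, we have $\max_{j\in J}|T_j(X)|\ge\kappa\|X\|$.
- (R3) For every power of two $\tau\in[\tau_0,\kappa]$ and every unit $W\perp A$, at least $\kappa\tau N$ indices $j$ satisfy $\tau\le|T_j(A)|\le2\tau$ and $|T_j(W)|\ge\kappa$.

**Lemma 4.** The constants $C_0,C_1,C_2$ and the words can be chosen so that, for every $\alpha$, the expected number of irregular non-anchor slices under $\gamma$ is $O(nd/\lambda^5)$.

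*Proof.* The expectation does not depend on $\alpha$. In case (b), draw the words independently and uniformly; it suffices to bound the average over this choice. We may ignore the modes within $\lambda+2$ of either end. In the other modes, $u_j$ and $v_j$ are independent uniform unit vectors, independent of $A$.

Condition (R1) follows from Lemma 2 and Gaussian tail bounds, since the ratio of the two entries is a ratio of standard normal variables.

Except with probability $O(1/k)$, the first $2p-1$ words have distinct letters in each of the modes $i\pm1$. Their tests are then independent. By Fact 3, each has distance at least $\lambda^{-10}$ from the span of any $p-1$ others, except with probability $O(\lambda^{-5})$. This gives (R2) for large $C_1$.

For (R3), condition on $A$. We may assume that Lemma 3 applies with $\sigma=\lambda^{-5}$. Take $\kappa\le\kappa_1/4$, and restrict $W$ to a $\kappa_1/2$-net. There remain at most $\lambda^{C'}$ pairs $(\tau,W)$, where $C'$ depends only on $R$.

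Fix such a pair. Let $E_j$ be the event of Lemma 3 for $(u_j,v_j)$, and let $\varpi\ge\kappa_1\tau$ be its probability. It suffices to show that at least $N\varpi/4$ of these events occur, except with probability $O(\lambda^{-C'-5})$. In case (a) the events are independent, and Chebyshev's inequality gives this for large $C_2$.

In case (b), call a mode *near* if its distance from $i$ is between $1$ and $\lfloor\lambda\rfloor$. Call $j$ *tame* if its slices in near modes have singular values in $[\lambda^{-2},\lambda^2]$. This has probability $1-o(1)$. Let $I_j$ indicate that $j$ is tame and $E_j$ occurs.

Rotating the slices in modes $i\pm1$ shows that $(u_j,v_j)$ is independent of all these singular values. Hence $\mathbb EI_j\ge\varpi/2$, and this mean does not depend on the words. The same argument shows that $I_j$ and $I_{j'}$ are independent if their words differ in every near mode. This fails with probability $O(\lambda/k)$.

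In general, let $t$ and $t'$ be the lengths of the runs of agreement of the two words immediately to the left and right of $i$. Given values occur with probability at most $k^{-t-t'}$. Suppose $t,t'<\lfloor\lambda\rfloor$, and condition on the slices of a tame $j$.

Then $u_{j'}$ is the normalization of $gM$, where $g$ is standard Gaussian and $M$ is square with condition number at most $\lambda^{4t}$. Its density with respect to the uniform law is at most $\lambda^{4Rt}$. The analogous statement holds independently for $v_{j'}$. Therefore $\mathbb E[I_jI_{j'}\mid\text{words}]\le\varpi^2\lambda^{4R(t+t')}$. Summing over $t,t'$ gives
$$\operatorname{Cov}(I_j,I_{j'})\le O(\varpi^2\lambda^{4R}/k)+2k^{-\lfloor\lambda\rfloor}.$$
The last term is smaller than every power of $1/d$. Chebyshev's inequality gives the required bound for large $C_0$ and $C_2$. ∎

**Definition 2.** The *typical set* $\mathcal G$ consists of the $\theta$ for which $F_\theta$ and $\log|\mathcal U_\theta|$ are everywhere defined and the following hold, with $x$ and $\alpha$ uniform.

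- (G1) $\Pr_x\big(|F_\theta(x)-\log|\mathcal U_\theta(x)||>\sqrt\zeta\big)\le\sqrt\zeta$.
- (G2) $\mathbb E_x\min(K_\theta(x),d^2)\le d\lambda^4$.
- (G3) The average over $\alpha$ of the number of irregular non-anchor slices is at most $nd/\lambda^4$.
- (G4) $\sum_{i,a}\|A_{i,a}\|^2\le2P$.

By (2), Lemmas 2 and 4, Markov's inequality and the law of large numbers, $\gamma(\mathcal G)\to1$.

### C. Measure of Agreeing Decompositions

Fix $\theta\in\mathcal G$. For $\theta'\in\mathcal G$, put $Z(x)=\log|\mathcal U_{\theta'}(x)/\mathcal U_\theta(x)|$ and define
$$q(\theta,\theta')=\Pr_x(|Z(x)|\le3\varepsilon),\qquad \mathcal N(q)=\{\theta'\in\mathcal G:q(\theta,\theta')\ge q\}.$$
The next lemma turns agreement on a small fraction of the positions into a constraint on single-coordinate changes at most positions.

**Lemma 5.** Let $q\ge\varepsilon/\sqrt d$, $M=q/\varepsilon$ and $\theta'\in\mathcal N(q)$. There are $\xi_1,\dots,\xi_w\in d^{-1}\mathbb Z$, with $|\xi_l|\le\xi_1$ and $cM\le\xi_1\le1/\varepsilon$, such that $\psi(\omega)=\sum_l|e^{\mathrm i\xi_l\omega}-1|^2$ satisfies
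$$\sum_{i=1}^d\mathbb E_{x,a}\,\psi\big(Z(x_{i\to a})-Z(x)\big)=O(\lambda^6). \tag{3}$$
Moreover, the set $\mathcal B^*=\{|\omega|\le3d:\psi(\omega)\le1/16\}$ has Lebesgue measure $O(1/M)$.

*Proof.* Let $\tilde Z=F_{\theta'}-F_\theta$, $\varphi(\xi)=\mathbb E_xe^{\mathrm i\xi\tilde Z(x)}$ and $J=\lfloor d/(3\varepsilon)\rfloor$. By (G1), $|\tilde Z|\le4\varepsilon$ with probability at least $q/2$. The function $|J^{-1}\sum_{0\le l<J}e^{\mathrm il\omega/d}|^2$ is at least $1/2$ for $|\omega|\le4\varepsilon$. Taking its expectation at $\omega=\tilde Z$ gives
$$q/4\le J^{-1}\sum_{|l|<J}|\varphi(l/d)| .$$
So the symmetric set $\Xi=\{l/d:|l|<J,\ |\varphi(l/d)|\ge e^{-\lambda^2}\}$ has at least $Jq/8\ge c'dM$ elements. Take $\xi_1=\max\Xi$. It lies in $[cM,1/\varepsilon]$.

Fix $\xi\in\Xi$. Let $S_i$ be the sum of the terms of $\tilde Z$ with indices $i,\dots,i+w$. It contains every term involving $x_i$, and it depends only on $x_{i-w},\dots,x_{i+w}$. Put $\varphi_i=\mathbb E_{x_i}e^{\mathrm i\xi S_i}$ and
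$$\beta_i=\mathbb E_{x,a}\big|e^{\mathrm i\xi(\tilde Z(x_{i\to a})-\tilde Z(x))}-1\big|^2=2\big(1-\mathbb E|\varphi_i|^2\big).$$
For $i$ in one residue class $I$ modulo $2w+1$, these windows are disjoint. Averaging first over the coordinates in $I$ gives
$$e^{-\lambda^2}\le|\varphi(\xi)|\le\prod_{i\in I}\mathbb E|\varphi_i|\le\exp\Big(-\frac14\sum_{i\in I}\beta_i\Big).$$
Thus $\sum_{i\le d}\beta_i=O(\lambda^4)$. By (G1), replacing $\tilde Z$ by $Z$ changes this sum by $o(1)$. So (3) holds for any $w$ elements of $\Xi$.

Choose $\xi_2,\dots,\xi_w$ independently and uniformly from $\Xi$. Suppose that $|e^{\mathrm i\xi\omega}-1|\le1/4$ for at least nine tenths of the $\xi\in\Xi$. Then the average of $e^{\mathrm i\xi\omega}$ over $\Xi$ has modulus at least $1/2$. By Parseval's identity on $[-\pi d,\pi d]$, such $\omega$ have total measure at most $8\pi d/|\Xi|=O(1/M)$. Every other $\omega$ lies in $\mathcal B^*$ with probability at most $0.9^{w-1}$. The expected measure of $\mathcal B^*$ is therefore $O(1/M)$, and some choice attains this bound. ∎

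We now show that, after a negligible amount of information is recorded, this constraint confines each slice separately.

**Lemma 6.** There is a constant $C_3$ with the following property. Let $\lambda^{C_3}\varepsilon/\sqrt d\le q\le1$ and $M=q/\varepsilon$. Then $\mathcal N(q)$ can be partitioned into $e^{o(nd)}$ measurable classes. Each class has $O(nd/\lambda^3)$ *exceptional* slices, on which its members differ by at most $\delta_0=d^{-B-6}$. For any other slice $(i,a)$, let $\mathcal S$ be its set of values over the class, and let $p=p_i$. Then:

(i) $\mathcal S$ lies in a set of volume $\lesssim d^{-(p-1/2)}M^{-p}\min(1,M)^{-(p-1)}$.

(ii) If $q\ge\lambda^{-C_4}$ for a constant $C_4$, any $A',A''\in\mathcal S$ satisfy $A''=\pm e^s(A'+X)$ with $|s|\lesssim\varepsilon/\sqrt d$ and $\|X\|\lesssim\varepsilon/d$. Here the implied constants may depend on $C_4$.

*Proof.* **Step 1: the classes.** Given $\theta'\in\mathcal N(q)$, take frequencies from Lemma 5 and write $\xi=\xi_1$. For an anchor map and a slice $(i,a)$, put $\Delta_j=Z(x^{(j)}_{i\to a})-Z(x^{(j)})$. Define the *load* of the slice as
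$$\frac1N\sum_{j\le N}\psi(\Delta_j)+\sum_{j<2R^2}\psi(\Delta_j).$$
By (3), (G3) and Markov's inequality, some $\alpha$ has total load $O(n\lambda^6)$ and at most $3nd/\lambda^4$ irregular non-anchor slices. Declare a slice exceptional if it is an anchor, is irregular, or has load above $\lambda^9/d$. There are $O(nd/\lambda^3)$ such slices.

Label $\theta'$ by four items: its frequencies, the map $\alpha$, the exceptional set, and the grid cube of side $\delta_0/R$ containing its exceptional entries. Taking the first valid choices in a fixed order makes the label measurable. The classes are the sets with a common label.

The first three items have $\exp O(\lambda^3+dk\log n+nd\lambda^{-3}\log\lambda)$ possible values. By (G4), the cube meets a ball of radius $\sqrt{2P}$ in a space whose dimension, after padding, is $\Theta(nd/\lambda^3)$. A volume comparison leaves $\exp O(nd/\lambda^2)$ cubes. So there are $e^{o(nd)}$ classes.

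**Step 2: two members of a class.** Let $\theta',\theta''$ have the same label. Let $A',A''$ be their values at a non-exceptional slice $(i,a)$, and let $\Delta'_j,\Delta''_j$ be their increments. Using the tests $T_j$ of $\theta'$, put
$$\omega_j=\log|T_j(A'')/T_j(A')| .$$
This is the change in $\log|\mathcal U_{\theta'}(x^{(j)}_{i\to a})|$ when $A'$ is replaced by $A''$.

All other slices along $x^{(j)}_{i\to a}$ are anchors, and so are all slices along $x^{(j)}$. Lemma 2 and (R1) for $\theta''$ therefore give $\omega_j=\Delta''_j-\Delta'_j+O(\delta_0d^4)$. The function $\sqrt\psi$ is even and subadditive. With $\rho=\lambda^5/\sqrt d$, the load bounds and (R1) give
$$\frac1N\sum_{j\le N}\psi(\omega_j)\le\rho^2,\qquad \omega_j\in\mathcal B:=\{|\omega|\le3\lambda:\psi(\omega)\le\rho^2\}\quad(j<2p). \tag{4}$$

**Step 3: a coarse cover.** Let $l_0=\lfloor1/(8\rho)\rfloor$ and $v_0=1/(8\xi\sqrt w)$. If $\omega\in\mathcal B$, $l\in\{0,\dots,l_0\}$ and $|v|\le v_0$, then $l\omega+v\in\mathcal B^*$ by subadditivity.

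Take $l=l_0$. A subset of $\mathcal B$ with gaps above $2v_0/l_0$ then has $O(1/(Mv_0))$ points. Hence $\mathcal B$ is covered by $\lesssim\xi/M$ intervals of length $O(\rho/\xi)$.

Fix $\theta'$, and sort the elements $A''\in\mathcal S$ by the signs of $T_j(A'')$ and the intervals containing $\omega_j$, for $j\le p$. By (R2) and $\|A''\|\le\lambda$, this divides $\mathcal S$ into $\lesssim(\xi/M)^p$ pieces of diameter $\lesssim\rho/\xi$.

Using all values of $l$ instead gives $l_0\min(|\omega|,2v_0)=O(1/M)$ for every $\omega\in\mathcal B$. Under the hypothesis of (ii), $l_0v_0M\to\infty$, so $|\omega|\lesssim\varepsilon/\sqrt d$. As in real phase retrieval [15], at least $p$ of the first $2p-1$ ratios $T_j(A'')/T_j(A')$ have the same sign. Then (R2) gives $\|\pm A''-A'\|\lesssim\varepsilon/\sqrt d\le\rho/\xi$ for one choice of sign.

**Step 4: refinement by near-cancellations.** Suppose $A',A''\in\mathcal S$ and $\|\pm A''-A'\|\lesssim\rho/\xi$. Put $\xi_+=\max(\xi,1)$ and $\xi_-=\min(\xi,1)$. Since $\xi\ge cM$, a large $C_3$ makes $\rho/\xi_-$ smaller than any prescribed power of $1/\lambda$. Under the hypothesis of (ii), we even have $\rho/\xi_-\lesssim d^{-1/2}$. As $\|A'\|\ge\kappa$, we can write
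$$\pm A''=e^s(A'+X),\qquad X\perp A',\qquad |s|,\ \delta:=\|X\|\ \lesssim\ \rho/\xi .$$
We claim that
$$\delta\lesssim\frac1{d\,\xi_+\xi_-^2}=\frac1{d\,\xi\,\xi_-}. \tag{5}$$

Assume $\delta>0$, and let $\tau$ be the power of two in $[4\xi_+\delta,8\xi_+\delta)$. Then $\tau\lesssim\rho/\xi_-$, so $\tau\le\kappa$. If $\tau<\tau_0$, then (5) is immediate.

Otherwise apply (R3) with $W=X/\delta$. For at least $\kappa\tau N$ indices, the number $y_j=T_j(X)/T_j(A')$ satisfies
$$\frac{\kappa}{16\xi_+}\le|y_j|\le\frac1{4\xi_+}.$$
Since $\omega_j-s=\log|1+y_j|$, these indices have $|e^{\mathrm i\xi(\omega_j-s)}-1|\ge c\kappa\xi_-$. By (4),
$$c^2\kappa^3\tau\xi_-^2\le\frac1N\sum_j|e^{\mathrm i\xi(\omega_j-s)}-1|^2\le2\rho^2+2\xi^2s^2\lesssim\frac1d .$$
This proves (5).

Each piece from Step 3 therefore lies in a cylinder of length $\lesssim1/(\xi\sqrt d)$ and radius $\lesssim1/(d\xi\xi_-)$. Their total volume is
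$$\lesssim\Big(\frac\xi M\Big)^p\frac1{\xi\sqrt d}\Big(\frac1{d\xi\xi_-}\Big)^{p-1}=d^{-(p-1/2)}M^{-p}\xi_-^{-(p-1)} .$$
Since $\xi\ge cM$, this proves (i). Part (ii) follows from the end of Step 3, from (5), and from $\xi\ge cq/\varepsilon$. ∎

**Lemma 7.** For every $\theta\in\mathcal G$ and $t\ge0$,
$$\gamma(\mathcal N(e^{-t}))\le\exp\big(-H+m^*t+O(\Gamma)\big). \tag{6}$$
Consequently, for $0\le t_0\le h$ and $m'\ge0$,
$$\int_{\theta'\in\mathcal G,\ q(\theta,\theta')\le e^{-t_0}}q(\theta,\theta')^{m'}\,d\gamma\le\exp\Big(-H+\max_{t_0\le t\le h}(m^*-m')t+O(\Gamma)\Big). \tag{7}$$

*Proof.* For $t>h-C_3\log\lambda$, the bound (6) is trivial because $m^*h=H$. Otherwise, multiply the bounds of Lemma 6(i) over the slices and sum over the classes. The Gaussian density is at most one, and omitting the exceptional slices costs a factor $\exp O(nd/\lambda^2)$. The result is $\exp(-H+g(t)+O(\Gamma))$, where
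$$g(t)=Pt+(P-nd)\big(t-\log(1/\varepsilon)\big)^+ .$$
The function $g$ is convex, with $g(0)=0$ and $g(h)=H$. Hence $g(t)\le m^*t$ on $[0,h]$, which proves (6).

For (7), split the range $[t_0,h]$ of $-\log q(\theta,\theta')$ into $O(\lambda)$ intervals of length at most one, and apply (6) to each. The remaining region contributes at most $e^{-m'h}$. ∎

We can now answer Problem (i).

**Theorem 1.** Let any pattern of $m$ entries of $\mathcal U$ be rounded to $b$ bits, and put $\varepsilon=2^{-b}$. Suppose a procedure produces from these data a list of $\Lambda$ tensors of any rank. If the list contains an $(\varepsilon',1/3)$-approximation of $\mathcal U$ with probability at least $1/2$, then
$$\log\Lambda\ \ge\ H(\varepsilon')-m\,h(\varepsilon)-O\big((m+nd)\log\log d\big). \tag{8}$$

*Proof.* We may fix any internal randomness of the procedure. By Fact 2 and Markov's inequality, w.h.p. the data string has $Q^{\otimes m}$-mass at least $e^{-m(h+\log\lambda)}$. There are at most $e^{m(h+\log\lambda)}$ such strings.

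Fix a tensor $\mathcal V$. If it is an $(\varepsilon',1/3)$-approximation of two tensors, these agree within $2\varepsilon'$ on at least a third of the positions. So, by (6) at precision $\varepsilon'$, the $\theta\in\mathcal G$ approximated by $\mathcal V$ have measure at most $e^{-H(\varepsilon')+O(\Gamma)}$. Summing over strings and list members gives
$$\tfrac12-o(1)\le\Lambda\,e^{m(h+\log\lambda)}e^{-H(\varepsilon')+O(\Gamma)}. \qquad∎$$

**Remark 1.** Take $\Lambda=1$. If $\varepsilon'\le\varepsilon d^{o(1)}$, then (8) forces $m\ge(1-o(1))m^*$. If instead $m\le(1+o(1))D$, it forces
$$\varepsilon'\ge\varepsilon\,d^{(1-nd/P)/2-o(1)} .$$
This applies to every non-adaptive cross interpolation pattern of that size, whatever reconstruction method is used.

## IV. Probabilistic Conditions for Finite Completability

From now on the pattern $X=(X_1,\dots,X_m)$ is random. We first show that (8) is sharp for $\varepsilon'=\varepsilon$ and $m\le m^*$. We then show that prediction fails below the threshold.

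### A. Number of Completions

The following lemma is the converse of (6) at $t=0$.

**Lemma 8.** There is a sequence $\eta=\eta_d\to0$ with the following property. Let $\mathcal C$ be the set of $\theta'\in\mathcal G$ such that $\mathcal U_{\theta'}\approx_\varepsilon\mathcal U$ at all but $\eta m$ samples and at all but a fraction $\eta$ of all positions. Then w.h.p. $\gamma(\mathcal C)\ge e^{-H-O(\Gamma)}$.

*Proof.* Partition the space of each slice $A$ in polar coordinates. Divide the range of $\log\|A\|$ into intervals of length $\delta_1=\varepsilon/(\lambda\sqrt d)$. Divide the unit sphere into $O(\delta_2^{-(p_i-1)})$ parts of diameter at most $\delta_2=\varepsilon/(d\lambda^6)$. Let $\mathcal Q$ be the product cell containing $\theta$.

Give a cell of one slice the weight $c\,\delta_1\delta_2^{p_i-1}e^{-|t|}$, where $t$ is the left end of its interval. For small $c$, these weights sum to at most one. Hence, except with probability $e^{-nd}$, the measure $\gamma(\mathcal Q)$ is at least $e^{-nd}$ times the product of its weights. Also $\sum_{i,a}|\log\|A_{i,a}\||\le\Gamma$ w.h.p. Therefore w.h.p.
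$$-\log\gamma(\mathcal Q)\le nd\log\frac1{\delta_1}+(P-nd)\log\frac1{\delta_2}+O(\Gamma)=H+O(\Gamma).$$

Draw $\theta'$ from $\gamma$ conditioned on $\mathcal Q$. Its unconditional law is $\gamma$, so $\theta'\in\mathcal G$ w.h.p. Its slices have the form $e^s(A+W)$ with $\|W\|\le\delta_2\|A\|$, where the variables $s$ are independent, symmetric and bounded by $\delta_1$.

Fix a position $x$. The sum of the $s$ along $x$ has variance at most $\varepsilon^2/\lambda^2$. W.h.p. all slices along $x$ have norm at most $\lambda$, and $K_\theta(x)\le d\lambda^4$. Lemma 2 gives $\mathcal U_{\theta'}(x)\approx_\varepsilon\mathcal U(x)$ with probability $1-o(1)$, uniformly in $x$.

By Markov's inequality, $\theta'\in\mathcal C$ w.h.p. for a suitable $\eta\to0$. So w.h.p. $\mathcal C$ contains at least half of the measure of $\mathcal Q$. ∎

Suppose that the observed values satisfy $Y_l\approx_\varepsilon\mathcal U(X_l)$ and are otherwise arbitrary. Define
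$$\begin{aligned}
V&=\{\theta'\in\mathcal G:\ \mathcal U_{\theta'}(X_l)\approx_{2\varepsilon}Y_l\text{ for all but }\eta m\text{ indices }l\},\\
V^+&=\{\theta'\in\mathcal G:\ \mathcal U_{\theta'}(X_l)\approx_{3\varepsilon}\mathcal U(X_l)\text{ for all but }\eta m\text{ indices }l\}.
\end{aligned}$$
The set $V$ is determined by the data, and $\mathcal C\subseteq V\subseteq V^+$. For fixed $\theta,\theta'\in\mathcal G$,
$$\Pr_X(\theta'\in V^+)\le2^mq(\theta,\theta')^{(1-\eta)m}. \tag{9}$$
A *random completion* is $\mathcal U_{\hat\theta}$, where $\hat\theta$ is drawn from $\gamma$ conditioned on $V$.

**Theorem 2.** Let $m\le m^*$. A list of
$$\Lambda=\exp\big((m^*-m)h+o(nd\log d)\big)$$
independent random completions contains an $(\varepsilon,o(1))$-approximation of $\mathcal U$ w.h.p. For rounded data, this value of $\log\Lambda$ is optimal up to $o(nd\log d)$ among all patterns and procedures.

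*Proof.* Fix $\theta\in\mathcal G$. By (9) and (7) with $t_0=0$,
$$\mathbb E_X\gamma(V^+)\le e^{-(1-\eta)mh+O(\Gamma)} .$$
Markov's inequality and Lemma 8 give $\gamma(\mathcal C)/\gamma(V)\ge\exp(-H+mh-o(nd\lambda))$ w.h.p. Taking $d$ times the reciprocal of this bound as the number of draws, we hit $\mathcal C$ w.h.p. Optimality is Theorem 1. ∎

**Remark 2.** For $m=D+o(nd)$, the list size is $d^{(D-nd)/2+o(nd)}$ at every precision allowed by Assumption 1. The $m^*-D$ further samples carry, to leading order, just the information needed to select one member of this list.

### B. Prediction Below the Threshold

A long list could still consist of tensors that are roughly equal. The next theorem excludes this.

**Theorem 3.** Fix $0<\nu<1/2$, and let $m\le(1-\nu)m^*$ random entries be rounded to $b$ bits. For every estimator $\hat{\mathcal U}$, the expected fraction of positions with
$$\big|\log|\hat{\mathcal U}(x)/\mathcal U(x)|\big|\le d^{1/2-\nu}$$
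tends to zero.

*Proof.* Extend the samples to an infinite sequence. Let $e_l$ be the Shannon entropy of $Y_l$ given $X_1,\dots,X_l$ and $Y_1,\dots,Y_{l-1}$. By exchangeability, $e_l$ is non-increasing. By Fact 2, $e_l\le h+O(1)$.

Put $m_1=\lfloor m^*\rfloor$. Let $V_0$ be the set of decompositions that give the same first $m_1$ rounded values as $\theta$. The chain rule gives
$$\sum_{l\le m_1}e_l=\mathbb E[-\log\gamma(V_0)] .$$
Given these data, $\theta$ has law $\gamma$ conditioned on $V_0$. So $\gamma(V_0\setminus\mathcal G)/\gamma(V_0)$ has mean $o(1)$, and w.h.p. $\gamma(V_0)\le2\gamma(V_0\cap\mathcal G)$.

For $\theta\in\mathcal G$, (7) gives $\mathbb E_X\gamma(V_0\cap\mathcal G)\le e^{-m_1h+O(\Gamma)}$. Thus the nonnegative variable $-\log\gamma(V_0)$ is w.h.p. at least $m_1h-O(\Gamma)$. It follows that
$$(1-o(1))m_1h\le\sum_{l\le m_1}e_l\le m(h+O(1))+(m_1-m)e_{m+1}.$$
Hence $e_{m+1}\ge h-o(\lambda)$.

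Let $f$ be the expected fraction in the statement. We may assume that the estimator is deterministic. On success at $X_{m+1}$, the value $Y_{m+1}$ lies in a known set of $O(d^{1/2-\nu}/\varepsilon)$ rounded numbers. Take the equal mixture of $Q$ and the uniform law on that set. Entropy is at most cross-entropy, so Fact 2 gives
$$e_{m+1}\le h-f\nu\lambda+O(1).$$
Therefore $f\to0$. ∎

## V. Probabilistic Conditions for Unique Completability

Above $m^*$, Lemma 7 forces a random completion to agree with $\mathcal U$ in modulus on a fraction $\lambda^{-O(1)}$ of the positions. We use Lemma 6(ii) to raise this to almost all positions and to recover the signs.

**Theorem 4.** Fix $0<\nu<1/2$. There is $C=C(R,B,\nu)$ such that the following holds whenever $\varepsilon(\log d)^C\le1$. Let $m=\lceil(1+\nu)m^*\rceil$ random entries be observed with arbitrary errors satisfying $Y_l\approx_\varepsilon\mathcal U(X_l)$. Then w.h.p. a random completion is an $(\varepsilon(\log d)^C,\nu)$-approximation of $\mathcal U$.

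*Proof.* Note that $(1+\nu)nd\le m=O(nd)$. Choose $C_5$ so that Lemma 8 gives $\gamma(\mathcal C)\ge e^{-H-(C_5-1)\Gamma}$ w.h.p. Call a set *negligible* if its measure is at most $e^{-H-C_5\Gamma}$. Since $\mathcal C\subseteq V$, the draw $\hat\theta$ avoids w.h.p. any negligible set determined by $\theta$ and $X$. The estimates below are uniform in $\theta\in\mathcal G$.

**Step 1: some agreement.** Let $q_0=\lambda^{-C_4}$. By (7) and (9),
$$\mathbb E_X\gamma\big(V^+\setminus\mathcal N(q_0)\big)\le\exp\Big(-H-\frac\nu2m^*C_4\log\lambda+O(\Gamma)\Big).$$
For large $C_4$, this set is w.h.p. negligible. Hence $\hat\theta\in\mathcal N(q_0)$ w.h.p.

**Step 2: reduction to finitely many tensors.** Partition $\mathcal N(q_0)$ by Lemma 6, and fix a representative $\theta^\circ$ of each class, independently of $X$. Every slice of a member $\theta'$ has the form $\pm e^{s_{i,a}}(A^\circ_{i,a}+W_{i,a})$, with $|s_{i,a}|\lesssim\varepsilon/\sqrt d$ and $\|W_{i,a}\|\lesssim\varepsilon/d$. This includes the exceptional slices.

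The signs define a product sign tensor $\chi(x)=\prod_i\chi_i(x_i)$. For uniform $x$, the sum $\sum_is_{i,x_i}$ has variance $\lesssim\varepsilon^2$ and a mean of modulus $\lesssim\varepsilon\sqrt d$. Round this mean to a multiple $\bar s$ of $\varepsilon$. Call
$$\mathcal T=\chi\,e^{\bar s}\,\mathcal U_{\theta^\circ}$$
the *template* of $\theta'$, where the product is entrywise. There are at most $2^{nd}$ choices of $\chi$ and $e^{o(nd)}$ choices of $(\bar s,\theta^\circ)$.

Use Chebyshev's inequality, Lemma 2, and (G2) for $\theta^\circ$. For every constant $C_6$, they give a constant $C_7\ge1$ with the following property. If $\varepsilon_1=\lambda^{C_7}\varepsilon\le1$, then $\mathcal U_{\theta'}\approx_{\varepsilon_1}\mathcal T$ outside a fraction $\lambda^{-C_6}$ of the positions.

Let $t_1>0$ be a small constant depending only on $\nu$, chosen in Step 3. For fixed $\theta'$, more than $t_1m$ samples fall among these bad positions with probability at most $2^m\lambda^{-C_6t_1m}$. By (6), $\gamma(\mathcal N(q_0))\le e^{-H+O(C_4\Gamma)}$. For large $C_6$, Fubini's theorem and Markov's inequality show that the set of $\theta'\in\mathcal N(q_0)$ for which this happens is w.h.p. negligible.

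Say that a template *passes* if $\mathcal T\approx_{2\varepsilon_1}\mathcal U$ at all but $2t_1m$ samples. We have shown that w.h.p. the template of $\hat\theta$ passes.

**Step 3: a union bound over templates.** Let $a(\mathcal T)$ be the fraction of positions with $\mathcal T\approx_{2\varepsilon_1}\mathcal U$. We first show that, for each constant $t_2>0$, only $e^{o(nd)}$ templates have $a(\mathcal T)>(1+t_2)/2$.

Fix $(\bar s,\theta^\circ)$. The sign tensor of such a template has correlation at least $t_2$ with $\operatorname{sgn}(\mathcal U\,\mathcal U_{\theta^\circ})$, where correlation means the average of the entrywise product. As in the Johnson bound, take a maximal family of these sign tensors with pairwise correlations at most $t_2^2/2$. If it has $l$ members, Cauchy–Schwarz gives $(lt_2)^2\le l+l^2t_2^2/2$. So $l\le2/t_2^2$.

Every remaining $\chi$ has correlation above $t_2^2/2$ with some member $\chi'$. That correlation is at most $e^{-2j/n}$, where $j$ is the sum over $i$ of the Hamming distance from $\chi_i$ to $\{\chi'_i,-\chi'_i\}$. Hence $j=O(n)$. This leaves $\exp O(d+n\lambda)=e^{o(nd)}$ choices, as claimed.

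A fixed template passes with probability at most
$$\big(e^{\mathsf h(2t_1)}\,a(\mathcal T)^{1-2t_1}\big)^m,$$
where $\mathsf h$ is the binary entropy function. We sum this over two groups.

- At most $2^{nd}e^{o(nd)}$ templates have $a(\mathcal T)\le(1+t_2)/2$. Since $m\ge(1+\nu)nd$, their total is $o(1)$ when $t_1$ and $t_2$ are small in terms of $\nu$.
- At most $e^{o(nd)}$ templates have $(1+t_2)/2<a(\mathcal T)\le1-\nu/2$. For small $t_1$, each passes with probability $e^{-\Omega(m)}$, so their total is also $o(1)$.

Thus w.h.p. every passing template has $a(\mathcal T)>1-\nu/2$. It follows that $\mathcal U_{\hat\theta}\approx_{3\varepsilon_1}\mathcal U$ outside a fraction $\nu/2+\lambda^{-C_6}\le\nu$ of the positions. Take $C=C_7+1$. ∎

**Remark 3.** Additional samples can be discarded, and among $O(nd)$ samples there are w.h.p. no repeated positions. So Theorems 3 and 4 also apply when entries are observed independently with a common probability, as in [5]. The critical probability is $m^*/n^d$.

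## VI. Numerical Comparisons

For constant rank $r$ and $b/\log_2d\to\beta$, formula (1) gives
$$\frac{m^*}{D}\to1+\frac{1-r^{-2}}{1+2\beta}.$$
The table evaluates this limit.

| $r$ | $\beta=0$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 |
| 2 | 1.750 | 1.375 | 1.250 | 1.150 |
| 3 | 1.889 | 1.444 | 1.296 | 1.178 |
| 10 | 1.990 | 1.495 | 1.330 | 1.198 |

Rank one has no cancellation inside an entry, and its threshold is the dimension. For every $r\ge2$, the threshold exceeds the dimension by a constant factor at each finite $\beta$. The dimension count is recovered as $\beta\to\infty$.

## VII. Conclusions

For long Gaussian tensor trains, we determined the trade-off between the number of sampled entries and their precision. Near-cancellations force the direction of each slice to be found $\sqrt d$ times more accurately than its length. This moves the threshold from $D$ to $m^*$ and yields (i) a lower bound for every sampling pattern, (ii) the exponential order of the number of essentially different completions, and (iii) an all-or-nothing transition for random patterns.

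The results concern information, and the estimator is not claimed to be efficient. The count in (ii) is taken at finite precision and is not a count of exact solutions. Bounded mode size, growing ranks, adaptive sampling, and recovery from a bounded number of bits per entry are not covered.
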